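\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,tikz}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\newcommand{\A}{\mathcal A}
\newcommand{\N}{\mathcal N}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\bf A Triangle Proof of the Finite Sample Bounds for
Graph-based Square-Root Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graph-based square-root estimation (GSRE) fits a sparse linear model with the
help of a graph on the predictors, and it is tuned without knowing the noise
level. Its main guarantee, due to Li, Li, Xiao, Ying and Yu, is a set of finite
sample bounds for prediction and estimation. We read these bounds off the
triangle formed by the response, the true mean and the fitted mean. The noise
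condition bounds the cosine of one base angle, and optimality bounds the cosine
of the other. The angle sum then gives the cone condition, and the altitude
gives the length of the base, which is the prediction error. No quadratic
inequality is derived or solved. The constant is explicit, and it has the best
possible order as the sparsity approaches its permitted limit. We also give
short proofs of asymptotic normality and model selection consistency.
\end{abstract}

\noindent{\it Keywords:} Sparse linear regression, square-root loss, predictor
graph, compatibility condition, finite sample bounds.

\section{Introduction}

Consider the linear model $y=X\beta^*+\sigma\epsilon$ with a fixed design
$X\in\mathbb R^{n\times p}$, an unknown sparse vector $\beta^*$, an unknown
noise level $\sigma\ge0$ and a random error $\epsilon\in\mathbb R^n$. When $p$
is large, $\beta^*$ is usually estimated with a penalty that favors sparsity,
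such as the lasso \citep{T1996} or the group lasso \citep{YL2006}. Suppose that
the predictors are also the nodes of an undirected graph $G$, and let $\N_i$
consist of node $i$ and its neighbors. For positive weights $\tau_i$,
\citet{YL2016} penalize the norm
\begin{equation}\label{gnorm}
\|\beta\|_{G,\tau}=\min\Big\{\sum_{i=1}^p\tau_i\|V^{(i)}\|_2:\
\sum_{i=1}^pV^{(i)}=\beta,\ \supp(V^{(i)})\subseteq\N_i\Big\},
\end{equation}
an instance of the latent group norm of \citet{OJV2011}.

Under the squared loss, a good penalty level depends on $\sigma$. The
square-root lasso of \citet{BCW2011} removes this dependence, and
\citet{BLS2014} carried it over to disjoint groups. \citet{LLXYY2024} combined
the square-root loss with \eqref{gnorm}. Their graph-based square-root
estimation (GSRE) model is
\begin{equation}\label{model}
\min_{\beta\in\mathbb R^p}\Big\{\frac{\|y-X\beta\|_2}{\sqrt n}
+\frac{\lambda}{n}\|\beta\|_{G,\tau}\Big\},\qquad\lambda>0.
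\end{equation}
Their Theorem 2.1, which we take as their main result, bounds its prediction
and estimation errors in finite samples. Their Theorems 2.2 and 2.3 give
asymptotic normality and model selection consistency.

The proofs of such bounds that we know have two stages. The first places the
error in a cone, as in \citet{BRT2009}; see \citet{WXS2026} for a recent
instance. The second derives an inequality for the squared prediction error,
either by squaring the loss \citep{BCW2011,BCW2014,BLS2014} or from a
first-order condition \citep{G2015,SG2017,D2018}. That inequality involves the
norm of the fitted residual, which must then be bounded in turn.

In this paper we work with the angles of the triangle whose vertices are $y$,
$X\beta^*$ and $X\hat\beta$. Angles suit the square-root loss, because its rate
of change along a line is a cosine. Two bounds on cosines give the cone
condition, and the same two bounds give the prediction error by plane geometry.
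The second stage is therefore not needed. The complete proof of the main
theorem is Appendices \ref{pf:norm}--\ref{pf:main}, and it uses no result from
the literature.

\textbf{Organization:} Section \ref{the} states the results and compares the
argument with earlier ones. Section \ref{con} concludes. All proofs are in the
Appendix.

\textbf{Notation:} We write $S=\{i:\beta_i^*\ne0\}$, $s^*=|S|$,
$\beta^*_{\min}=\min_{i\in S}|\beta_i^*|$, $d_i=|\N_i|$,
$\tau_{\min}=\min_i\tau_i$ and $\tau_S=\max_{i\in S}\tau_i$. For an index set
$J$, the matrix $X_J$ holds the columns in $J$, and the subvector $\beta_J$ is
padded with zeros when it is used as a vector of $\mathbb R^p$. For a matrix,
$\|\cdot\|_\infty$ is the largest $\ell_1$ norm of a row. A minimizer in
\eqref{gnorm} is an optimal decomposition of $\beta$. We put
$\Omega(\beta)=\lambda\|\beta\|_{G,\tau}/\sqrt n$, so that \eqref{model}
amounts to minimizing $\|y-X\beta\|_2+\Omega(\beta)$. Throughout, $\hat\beta$
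is an arbitrary minimizer and $\Delta=\hat\beta-\beta^*$.

\section{Theoretical results}\label{the}

We first record three properties of the graph norm and express optimality in
terms of angles. The finite sample bounds come next, followed by the two
asymptotic theorems.

\subsection{The noise event and the graph norm}

Fix a constant $r>1$ and let $\bar r=(r+1)/(r-1)$. As in \citet{LLXYY2024},
the analysis takes place on the event
\[
\A=\Big\{\max_{1\le i\le p}
\frac{\sqrt n\,\|X_{\N_i}^\top\epsilon\|_2}{\tau_i\|\epsilon\|_2}
\le\frac{\lambda}{\bar r}\Big\}.
\]

\begin{assumption}\label{a:gauss}
$\epsilon\sim N(0,I_n)$.
\end{assumption}
\begin{assumption}\label{a:graph}
If $i\in S$, then $\N_i\subseteq S$.
\end{assumption}

\begin{lemma}\label{l:norm}
Let Assumption \ref{a:graph} hold, and let $(V^{(i)})$ be an optimal
decomposition of $\beta\in\mathbb R^p$. Then:
\begin{enumerate}
\item[(a)] $\|\beta_J\|_{G,\tau}=\sum_{i\in J}\tau_i\|V^{(i)}\|_2$ for $J=S$
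and for $J=S^c$. In particular,
$\Omega(\beta)=\Omega(\beta_S)+\Omega(\beta_{S^c})$.
\item[(b)] $\tau_{\min}\|\beta\|_2\le\|\beta\|_{G,\tau}\le\sum_i\tau_i|\beta_i|$.
\item[(c)] On $\A$,
$\langle\epsilon,X\beta\rangle\le\|\epsilon\|_2\,\Omega(\beta)/\bar r$.
\end{enumerate}
\end{lemma}

\begin{remark}
Properties of this kind are standard \citep{OJV2011,YL2016}. We prove them to
keep the argument self-contained.
\end{remark}

\subsection{Angle conditions}

The triangle with vertices $y$, $X\beta^*$ and $X\hat\beta$ has side lengths
\[
H=\|X\Delta\|_2,\qquad E=\sigma\|\epsilon\|_2,\qquad R=\|y-X\hat\beta\|_2.
\]
Its base angles are the angle $\phi\in[0,\pi]$ between $\epsilon$ and
$X\Delta$, and the angle $\psi\in[0,\pi]$ between $y-X\hat\beta$ and
$-X\Delta$.
\begin{center}
\begin{tikzpicture}
\draw (0,0) node[below left]{$X\beta^*$} -- node[below]{$H$}
      (4,0) node[below right]{$X\hat\beta$} -- node[above right]{$R$}
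      (1.4,2.4) node[above]{$y$} -- node[above left]{$E$} (0,0);
\draw[dashed] (1.4,2.4) -- (1.4,0);
\node at (0.5,0.27) {$\phi$};
\node at (3.3,0.25) {$\psi$};
\end{tikzpicture}
\end{center}
If $H=0$, put $\phi=\psi=\pi/2$. If $H>0$, put $\psi=\pi$ when $R=0$, and
$\phi=\pi/2$ when $\epsilon=0$. Then in all cases, flat triangles included,
\begin{equation}\label{tri}
\phi+\psi\le\pi,\qquad H=E\cos\phi+R\cos\psi,\qquad R\sin\psi=E\sin\phi.
\end{equation}
The two identities are the components of $X\Delta=\sigma\epsilon-(y-X\hat\beta)$
along the base and perpendicular to it. Finally, let
\[
a=\Omega(\Delta_S),\qquad b=\Omega(\Delta_{S^c})=\Omega(\hat\beta_{S^c}).
\]

\begin{lemma}\label{l:angle}
Let Assumption \ref{a:graph} hold. Then:
\begin{enumerate}
\item[(a)] $H\cos\psi\le a-b$.
\item[(b)] On $\A$, $H\cos\phi\le(a+b)/\bar r$.
\item[(c)] If $\cos\psi\le c$ with $0\le c<1$, then
$H\le E\big(\cos\phi+c/\sqrt{1-c^2}\big)$.
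\end{enumerate}
\end{lemma}

\begin{remark}
Part (a) says that a small step from $\hat\beta$ towards $\beta^*$ cannot lower
the objective. The main theorem uses optimality only through this fact.
\end{remark}

\subsection{Finite sample bounds}

Two more assumptions are needed.

\begin{assumption}\label{a:comp}
There is $\kappa>0$ such that, for every $\beta$ and every optimal
decomposition of it,
\[
\sum_{i\notin S}\tau_i\|V^{(i)}\|_2\le r\sum_{i\in S}\tau_i\|V^{(i)}\|_2
\quad\Longrightarrow\quad
\sum_{i\in S}\tau_i\|V^{(i)}\|_2\le\frac{\sqrt{s^*}\|X\beta\|_2}{\sqrt n\,\kappa}.
\]
\end{assumption}
\begin{assumption}\label{a:rho}
$\rho:=\lambda\sqrt{s^*}/(n\kappa)<1$.
\end{assumption}

\begin{remark}
Assumptions \ref{a:gauss}--\ref{a:rho} are those of \citet{LLXYY2024}, with the
same numbers. Their compatibility condition is written for a subset $J$. We use
it only for $J=S$, with the $r$ that defines $\A$.
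\end{remark}

\begin{theorem}\label{t:main}
Let Assumptions \ref{a:graph}--\ref{a:rho} hold, and put
\[
K=r-1+\frac1{\sqrt{1-\rho^2}},\qquad
\sigma_n=\frac{\sigma\|\epsilon\|_2}{\sqrt n}.
\]
On $\A$, every solution $\hat\beta$ of \eqref{model} satisfies
\begin{gather*}
\frac{\|X(\hat\beta-\beta^*)\|_2}{\sqrt n}
\le K\,\frac{\sigma_n\lambda\sqrt{s^*}}{n\kappa},\\
\|\hat\beta-\beta^*\|_{G,\tau}\le(1+r)K\,\frac{\sigma_n\lambda s^*}{n\kappa^2},
\qquad
\|\hat\beta-\beta^*\|_2\le(1+r)K\,\frac{\sigma_n\lambda s^*}{n\kappa^2\tau_{\min}}.
\end{gather*}
Under Assumption \ref{a:gauss}, $\sigma_n\le\sqrt2\,\sigma$ with probability at
least $1-e^{-n/7}$. This also holds conditionally on $\A$ if $\mathbb P(\A)>0$.
\end{theorem}

\begin{remark}\label{r:sharp}
Since $e^{-n/7}<(1+e^2)e^{-n/24}$, this contains Theorem 2.1 of
\citet{LLXYY2024}, where the constants are hidden in the symbol $\lesssim$.
Those constants necessarily depend on $\rho$: the example in Appendix
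\ref{pf:sharp} shows that each is at least $(1-\rho^2)^{-1/2}$. As
$K\le r(1-\rho^2)^{-1/2}$, ours are optimal up to a factor depending only on
the fixed constant $r$.
\end{remark}

\subsection{Connections with some existing proofs}

The shortest earlier argument that we know is that of
\citet[Lemmas 2, 3 and Theorem 1]{BCW2014}. It is written for a weighted
$\ell_1$ penalty and extends to GSRE through Lemma \ref{l:norm}. In our
notation, it compares objective values to get $R\le E+a-b$, and bounds $R$ from
below by convexity to reach the cone. It then multiplies $R-E\le\rho H$ by
$R+E$, expands $R^2-E^2$, bounds the cross term, substitutes an upper bound for
$R$, and absorbs a term $\rho^2H^2$ into the left side. This gives
$2r/(1-\rho^2)$ in place of $K$. The route of
\citet[Lemmas 7.1 and 7.3]{D2018} uses optimality twice, through objective
values and through a subgradient of the penalty, and it also leaves $R$ to be
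controlled.

We share with these proofs the duality bound of Lemma \ref{l:norm}(c) and the
use of a cone. Lemma \ref{l:angle}(a) is the usual first-order condition taken
in one direction, and the angle sum plays the part of convexity. The
simplification is that the algebra of the second stage is replaced by the
identity
\[
H=E(\cos\phi+\sin\phi\cot\psi),\qquad 0<\psi<\pi,
\]
in which $R$ is absent and $H$ occurs on one side only. An identity loses
nothing, which explains the better dependence on $\rho$. A similar square-root
factor occurs in the formula of \citet{TLT2018} for the residual norm of the
square-root lasso with a given active set and signs.

\subsection{Asymptotic normality and model selection consistency}

The same lemmas give the other two theorems of \citet{LLXYY2024}. First let
$p$, $G$, $\beta^*$ and $\sigma$ be fixed. As usual for a fixed design, the
rows of $X$ are the first $n$ terms of one sequence $x_1,x_2,\ldots$

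\begin{assumption}\label{a:M}
$X^\top X/n$ converges to a positive definite matrix $M$.
\end{assumption}
\begin{assumption}\label{a:iid}
The $\epsilon_k$ are i.i.d., with $\mathbb E\epsilon_k=0$ and
$\mathbb E\epsilon_k^2=1$.
\end{assumption}

\begin{theorem}\label{t:normal}
Let Assumptions \ref{a:graph}, \ref{a:M} and \ref{a:iid} hold. If
$\lambda\tau_S/\sqrt n\to0$ and
$\lambda\min_{i\notin S}\tau_i/\sqrt n\to\infty$, then
\[
\mathbb P(\hat\beta_{S^c}=0)\to1,\qquad
\sqrt n(\hat\beta_S-\beta^*_S)\overset{d}{\to}N\big(0,\sigma^2(M_{S,S})^{-1}\big).
\]
\end{theorem}

\begin{remark}
\citet{LLXYY2024} assume $\lambda/\sqrt n\to0$, $\tau_S=O(1)$,
$\lambda n^{(\nu-1)/2}\to\infty$ and $\liminf n^{-\nu/2}\tau_i>0$ for
$i\notin S$. These conditions imply ours.
\end{remark}

Now let $p$ grow with $n$, with $r$ fixed.

\begin{assumption}\label{a:s}
$s^*=O(n^{\delta_0})$ for some $\delta_0\in(0,1)$.
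\end{assumption}
\begin{assumption}\label{a:eig}
All eigenvalues of $X_S^\top X_S/n$ are at least a constant $Q_2>0$.
\end{assumption}
\begin{assumption}\label{a:irr}
$\|X_{\N_i}^\top X_S(X_S^\top X_S)^{-1}\|_\infty\le1$ for all $i\notin S$.
\end{assumption}

\begin{theorem}\label{t:sign}
Let Assumptions \ref{a:gauss}--\ref{a:rho} and \ref{a:s}--\ref{a:irr} hold. Let
$\tau_i=\sqrt{d_i}\,m_i$, where $\max_{i\in S}m_i=O_p(1)$ and
$\liminf n^{-\varsigma}\min_{i\notin S}m_i>0$ for some $\varsigma>\delta_0$.
Suppose that
\begin{equation}\label{betamin}
\frac{\sigma\lambda\sqrt{s^*}\,(1+K\rho)\,\tau_S}{nQ_2\,\beta^*_{\min}}\to0.
\end{equation}
Then on $\A$, outside an event whose probability tends to zero, every solution
of \eqref{model} satisfies $\sign(\hat\beta)=\sign(\beta^*)$.
\end{theorem}

\begin{remark}
Condition \eqref{betamin} is one term of the signal condition of
\citet{LLXYY2024}, with their unspecified constant $C$ read as the constant $K$
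of Theorem \ref{t:main}. If $\rho$ stays away from $1$, their condition with
any $C\ge0$ implies \eqref{betamin}. Their bound on the column norms and their
condition on $\log(p-s^*)$ are not needed.
\end{remark}

\section{Conclusion}\label{con}

The finite sample bounds for GSRE follow from two cosine bounds in a single
triangle. The argument covers every minimizer, including those that interpolate
the data, and it gives the correct dependence on $\rho$. The graph enters only
through Lemma \ref{l:norm}. The prediction bound therefore holds for any norm
penalty that splits over $S$ and $S^c$, under the corresponding noise and
compatibility conditions.

\appendix
\section{Appendix: proofs}

\subsection{Proof of Lemma \ref{l:norm}}\label{pf:norm}

(a) No edge joins $S$ to $S^c$. Hence the constraint in \eqref{gnorm} splits
into $\sum_{i\in S}V^{(i)}=\beta_S$ and $\sum_{i\notin S}V^{(i)}=\beta_{S^c}$,
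and the two parts are minimized separately.

(b) The first inequality follows from $\|\beta\|_2\le\sum_i\|V^{(i)}\|_2$. For
the second, decompose $\beta$ into its coordinates, which is allowed because
$i\in\N_i$.

(c) By Cauchy--Schwarz,
$\langle\epsilon,X\beta\rangle\le\sum_i\|X_{\N_i}^\top\epsilon\|_2\|V^{(i)}\|_2$.
Now use the definition of $\A$. \qed

\subsection{Proof of Lemma \ref{l:angle}}\label{pf:angle}

(a) Replace $\hat\beta$ by $\hat\beta-t\Delta$ and let $t\downarrow0$. The
penalty splits by Lemma \ref{l:norm}(a). Its part on $S$ grows by at most $ta$,
and its part on $S^c$ falls by $tb$. The loss becomes
\[
\|y-X\hat\beta+tX\Delta\|_2=R-tH\cos\psi+o(t),
\]
which by our conventions is also true when $R=0$ or $H=0$. The objective cannot
decrease, so $a-b-H\cos\psi\ge0$.

(b) This is Lemma \ref{l:norm}(c) with $\beta=\Delta$.

(c) By \eqref{tri}, $H=E\cos\phi+R\cos\psi$. The last term is either
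nonpositive or equal to $E\sin\phi\cot\psi\le Ec/\sqrt{1-c^2}$. \qed

\subsection{Proof of Theorem \ref{t:main}}\label{pf:main}

Since $\phi+\psi\le\pi$, Lemma \ref{l:angle}(a) and (b) give, on $\A$,
\[
0\le H(\cos\phi+\cos\psi)\le\frac{a+b}{\bar r}+a-b=\frac{2(ra-b)}{r+1}.
\]
Thus $b\le ra$. By Lemma \ref{l:norm}(a), Assumption \ref{a:comp} applies to
$\Delta$ and reads $a\le\rho H$. Hence $a+b\le(1+r)\rho H$, and the two cosine
bounds become
\[
\cos\psi\le\rho,\qquad\cos\phi\le(r-1)\rho
\]
(both cosines are zero if $H=0$). Lemma \ref{l:angle}(c) now gives
$H\le K\rho E$, which is the first bound. The second follows from
$\Omega(\Delta)=a+b\le(1+r)\rho H$, and the third from Lemma \ref{l:norm}(b).

For Gaussian noise, Markov's inequality gives
\[
\mathbb P(\|\epsilon\|_2^2>2n)\le e^{-n/2}\,\mathbb Ee^{\|\epsilon\|_2^2/4}
=(2/e)^{n/2}\le e^{-n/7}.
\]
The event $\A$ depends only on $\epsilon/\|\epsilon\|_2$, which is independent
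of $\|\epsilon\|_2$, so conditioning on $\A$ does not change this probability.
\qed

\subsection{The example for Remark \ref{r:sharp}}\label{pf:sharp}

Fix $\rho\in(0,1)$. Take $p=s^*=1$, $\tau_1=\kappa=\sigma=1$, $\lambda=\rho n$,
$X=\sqrt n\,w$ for a unit vector $w$, and a fixed
$\beta^*>\rho/\sqrt{1-\rho^2}$. With Gaussian noise, Assumptions
\ref{a:gauss}--\ref{a:rho} hold. Put $x=\langle w,\epsilon\rangle/\sqrt n$ and
$d=\|\epsilon-\langle w,\epsilon\rangle w\|_2/\sqrt n$. Then $x\to0$ and
$d\to1$ in probability, so $\A=\{|x|/\sqrt{x^2+d^2}\le\rho/\bar r\}$ has
probability tending to one. The objective in \eqref{model} is
\[
\sqrt{(\beta-\beta^*-x)^2+d^2}+\rho|\beta|,
\]
and its minimizer is $\beta^*+x-d\rho/\sqrt{1-\rho^2}$ whenever this number is
positive. All three errors in Theorem \ref{t:main} therefore tend to
$\rho/\sqrt{1-\rho^2}$ in probability. The three rates, with $\sigma$ in place
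of $\sigma_n$ and without their constants, all equal $\rho$. \qed

\subsection{Proof of Theorem \ref{t:normal}}

We follow the classical order of \citet{FL2001}: rate, zeros, limit law. The
triangle supplies the rate.

By Lemma \ref{l:norm}(b) and Assumption \ref{a:M},
$a\le\lambda\tau_S\|\Delta\|_1/\sqrt n\le c_nH$ for large $n$, where
$0\le c_n=o(n^{-1/2})$. So $\cos\psi\le c_n$ by Lemma \ref{l:angle}(a). Let
$\Pi$ be the orthogonal projection onto the range of $X$. Then
$E\cos\phi\le\sigma\|\Pi\epsilon\|_2$ and $\mathbb E\|\Pi\epsilon\|_2^2\le p$,
so Lemma \ref{l:angle}(c) gives
\[
H\le\sigma\|\Pi\epsilon\|_2+\frac{\sigma\|\epsilon\|_2\,c_n}{\sqrt{1-c_n^2}}
=O_p(1).
\]
If $\sigma=0$, this shows that $\hat\beta=\beta^*$ for large $n$. Let
$\sigma>0$. As $|R-E|\le H$, we have $R/\sqrt n\to\sigma$ in probability. With
probability tending to one the loss is thus differentiable at $\hat\beta$, with
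gradient $-g$, where
\begin{equation}\label{score}
g=(\sigma X^\top\epsilon-X^\top X\Delta)/R=O_p(1).
\end{equation}
Shrinking $\hat\beta_{S^c}$ towards zero cannot lower the objective. Together
with Lemma \ref{l:norm}(a), this gives
\[
\frac{\lambda}{\sqrt n}\Big(\min_{i\notin S}\tau_i\Big)\|\hat\beta_{S^c}\|_2
\le b\le\langle g,\hat\beta_{S^c}\rangle\le\|g\|_2\|\hat\beta_{S^c}\|_2.
\]
Hence $\hat\beta_{S^c}=0$ with probability tending to one. Perturbing one
coordinate $j\in S$ gives $|g_j|\le\lambda\tau_j/\sqrt n\to0$, by Lemma
\ref{l:norm}(b). The rows of \eqref{score} indexed by $S$ now read
\[
\frac{X_S^\top X_S}{n}\,\sqrt n\,\Delta_S
=\frac{\sigma X_S^\top\epsilon}{\sqrt n}+o_p(1).
\]
Convergence of $n^{-1}\sum_{k\le n}\|x_k\|_2^2$ implies
$\max_{k\le n}\|x_k\|_2^2/n\to0$. By the Lindeberg central limit theorem, the
right side converges in law to $N(0,\sigma^2M_{S,S})$, and the claim follows.
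\qed

\subsection{Proof of Theorem \ref{t:sign}}

Work on $\A$. If $\sigma=0$, Theorem \ref{t:main} gives $\hat\beta=\beta^*$, so
let $\sigma>0$. Let $P$ be the orthogonal projection onto the range of $X_S$.
We compare $\hat\beta$ with the vector $\tilde\beta$ supported on $S$ for which
$X\tilde\beta=PX\hat\beta$. Trading inactive columns for their projections is
the idea behind the exact recovery condition of \citet{T2004}.

Put $z=\hat\beta-\tilde\beta$ and $m=\min_{i\notin S}m_i$. Then
$z_{S^c}=\hat\beta_{S^c}$ and
$z_S=-(X_S^\top X_S)^{-1}X_S^\top X\hat\beta_{S^c}$. By Assumption \ref{a:irr}
and Lemma \ref{l:norm}(a), an optimal decomposition of $\hat\beta$ satisfies
\[
\|z_S\|_1\le\|\hat\beta_{S^c}\|_1\le\sum_{i\notin S}\sqrt{d_i}\,\|V^{(i)}\|_2
\le\|\hat\beta_{S^c}\|_{G,\tau}/m.
\]
Lemma \ref{l:norm}(b) then gives $\Omega(z_S)\le\eta b$, where
$\eta=\tau_S/m\le\sqrt{s^*}\max_{i\in S}m_i/m=o_p(1)$. Consequently
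\[
\Omega(\hat\beta)-\Omega(\tilde\beta)\ge(1-\eta)b,\qquad\Omega(z)\le(1+\eta)b.
\]
The residual $\tilde e=y-X\tilde\beta$ differs from $\sigma\epsilon$ by a
vector in the range of $P$, and $Xz$ is orthogonal to that range. So
$\langle\tilde e,Xz\rangle=\sigma\langle\epsilon,Xz\rangle$ and
$\|\tilde e\|_2\ge\sigma\|(I-P)\epsilon\|_2$, which is almost surely positive
once $s^*<n$. Optimality of $\hat\beta$, Cauchy--Schwarz and Lemma
\ref{l:norm}(c) give, in this order,
\[
(1-\eta)b\le\|\tilde e\|_2-\|\tilde e-Xz\|_2
\le\frac{\langle\tilde e,Xz\rangle}{\|\tilde e\|_2}
\le\frac{(1+\eta)\|\epsilon\|_2}{\bar r\,\|(I-P)\epsilon\|_2}\,b.
\]
Since $\mathbb E\|P\epsilon\|_2^2=s^*=o(n)$, the coefficient of $b$ on the
right tends in probability to $1/\bar r<1$. Neither coefficient depends on
$\hat\beta$. Outside an event of vanishing probability, every solution
therefore has $b=0$, and also $E\le\sqrt{2n}\,\sigma$.

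In that case $\Delta$ is supported on $S$. Assumption \ref{a:eig}, \eqref{tri},
Lemma \ref{l:angle} and Lemma \ref{l:norm}(b) give
\[
nQ_2\|\Delta\|_2^2\le H^2=EH\cos\phi+RH\cos\psi\le(E+R)a
\le(E+R)\frac{\lambda\tau_S\sqrt{s^*}}{\sqrt n}\|\Delta\|_2.
\]
By Theorem \ref{t:main}, $E+R\le2E+H\le\sqrt{2n}\,\sigma(2+K\rho)$. Condition
\eqref{betamin} now yields $\|\Delta\|_2<\beta^*_{\min}$ for large $n$, so
$\sign(\hat\beta)=\sign(\beta^*)$. \qed

\end{document}
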